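# Sponsored Questions and the Price of Auctioning Them Separately

Claude

*Autonomous unpublished manuscript*

## Abstract

A conversational platform can let advertisers influence the clarifying question that it asks before it sells an ad slot. Bhawalkar, Psomas and Wang showed that several natural ways of selling the question in a separate auction have unbounded Price of Anarchy. They left open whether any modular design does well. We determine the best possible guarantee in the following setting. Advertisers have private types drawn from a known, finitely supported prior. The ad slot is sold by an unchanged second price auction, in which they bid truthfully. The question auction may be any finite game, and is judged by its worst Bayes–Nash equilibrium.

With independent values and public conversion rates, the optimal Price of Anarchy is exactly $e/(e-1)$. With independent types that include private conversion rates, it is exactly $2$. The second bound is attained, up to an arbitrarily small additive loss, by a simple mechanism that needs one sample per advertiser and has a truthful equilibrium that reproduces end-to-end VCG. With correlated values and $n$ advertisers, the optimal Price of Anarchy is $\Theta(\sqrt n)$. It remains $\Omega(n^{0.228})$ if the second price auction is replaced by any anonymous auction that is truthful or has finitely many bids.

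## 1 Introduction

An assistant that receives a vague request can ask the user a question before it shows an ad. The answer determines which advertisers are relevant, so advertisers care about what is asked. Bhawalkar, Psomas and Wang [BPW25] introduced a model of such *sponsored questions* and compared two architectures. An end-to-end VCG mechanism chooses the question and the ad together, and is truthful and efficient. A modular mechanism keeps the existing ad auction and puts a separate question auction in front of it. They proved that this has unbounded Price of Anarchy when the question with the highest total bid is sold under VCG, first-price or all-pay payments. They concluded in favor of the end-to-end design, and posed the problem of finding a modular mechanism that combines strategic simplicity with good welfare.

The obstacle is that an advertiser values a question only for the profit it will make in the ad auction. That profit depends on its rivals' private values, and it can be a negligible part of the welfare. Is the resulting inefficiency a defect of three payment rules, or of modularity itself? How much must a platform give up if it cannot touch its ad auction?

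### 1.1 Our contributions

We answer these questions in the Bayesian version of the model, where advertisers do not know each other's values. Type sets are finite. The second stage is a second price auction with fresh, truthful bids, and it learns nothing from the first stage except the question and the answer. We optimize over all finite question auctions, and call the best achievable Price of Anarchy the *price of modularity*.

**Example 1.1 (Shortlists and categories).** There are $n=m^2$ advertisers, each selling one product. The user wants one product, chosen uniformly at random. Each advertiser is independently *active* (value $1$) with probability $1/m$, and has value $0$ otherwise.

A *shortlist* question names $m$ products, and the user picks one or answers "none." Listing active advertisers gives welfare about $m/n$, whereas any fixed shortlist gives at most $2/n$. The platform needs to learn who is active. It can do so, because active advertisers will pay to be listed.

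A *category* question splits the products into $m$ categories of size $m$, and the user picks a category. Suppose that only these questions are available. Separating the active advertisers again gives about $m/n$. By symmetry, however, every advertiser is now indifferent among all questions, so no question auction can be sure of learning who is active. Yet any fixed question already achieves about $(1-1/e)\,m/n$.

Our main result is that categories are the worst case. With independent values from a known prior and public conversion rates, the price of modularity is exactly $e/(e-1)\approx1.58$ (Theorem 3.1). The guarantee does not depend on the number of advertisers, questions or answers. In particular, a "question" may be a whole finite adaptive conversation.

The proof has two parts. An argument of Abreu and Matsushima identifies the information that a question auction can extract in every equilibrium. We then show that the remaining information is worth at most a $1/e$ fraction of the optimal welfare. The resulting mechanism has a unique equilibrium, in which all reports are honest. It uses the exact prior and can be very large.

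We therefore also give a simple mechanism, *VCG with audits*. Each advertiser reports its type once, and may bet that a designated rival uses some report too often. Bets are settled against one sample from the rival's distribution. There is an equilibrium in which everyone is truthful, nobody bets, and the outcome is that of end-to-end VCG. With independent types, every equilibrium obtains half of the optimal welfare, up to an arbitrarily small additive loss (Theorem 4.1). This holds even when conversion rates are private, and in that model the factor $2$ is optimal (Theorem 4.2).

Finally, we show where the pessimistic conclusion of [BPW25] is right for every design. If values are correlated, or if the question auction has no information about their distribution, a factor $\Omega(\sqrt n)$ is unavoidable. Under correlation, a polynomial loss survives even a redesign of the ad auction, as long as that auction is anonymous and is either truthful or finite.

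For finite type sets, finite question auctions and a truthful second price ad auction, the results are:

- **Independent values, public conversion rates:** the price of modularity is $e/(e-1)$.
- **Independent types, private conversion rates:** it is $2$, and one sample per advertiser suffices up to an additive $\varepsilon$.
- **Correlated values:** it is $\Theta(\sqrt n)$.
- **No prior and no samples:** every question auction can lose a factor $\Omega(\sqrt n)$.

### 1.2 Related Work

Much of the work on advertising with language models concerns placing ads in generated text [DML+24, XCD+26] or timing them within a conversation [BMP25]. Our model is that of [BPW25]. They decompose the end-to-end VCG payment into a first-stage externality and a second price payment. Charging the two parts in separate stages gives a modular mechanism with one efficient equilibrium, as in the dynamic pivot mechanism [BV10]. The difficulty lies in the other equilibria: that mechanism is subject to the $\Omega(\sqrt n)$ bound of Proposition 5.2. We know of no earlier constant bound on the Price of Anarchy of a modular mechanism.

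The first stage is a public decision with interdependent values. Syrgkanis and Tardos [ST13] analyze first-price public project auctions with private values, and obtain a guarantee that degrades linearly in $n$. Eden et al. [EFTZ20] bound the Price of Anarchy of item auctions with interdependent values. Babaioff et al. [BILL21] study auctions followed by a resale market that the designer does not control.

We use several known ideas. The partition in Section 3 and the mechanism that elicits it are adapted from Abreu and Matsushima [AM92a, AM92b]. The constant $e/(e-1)$ is familiar as the correlation gap [ADSY10]. Lemma 3.4 is a tangent-plane inequality for the concave Poisson relaxation of Dughmi, Roughgarden and Yan [DRY11]. Our contribution is to connect the two: the indifferences that obstruct implementation make the linear term of that inequality the same for every question.

Forcing reports to follow the prior goes back to Jackson and Sonnenschein [JS07], and appears in Bayesian reductions and rank-based mechanisms [BH11, HKM11, HT16]. The last step in the proof of Theorem 4.1 is the usual argument for second price auctions [CKS08].

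## 2 Preliminaries

There are $n\ge2$ advertisers and one ad slot. The user's state $\theta$ is drawn from a public distribution $\mathcal D$ on a finite set $\Theta$. Advertiser $i$ has a private base value $v_i\ge0$ and a public conversion rate $\alpha_i(\theta)\ge0$. Its value for the slot is $v_i\alpha_i(\theta)$, and its utility is quasilinear.

The platform asks one of $k$ questions. Question $\ell$ produces a public signal $\sigma\sim Q_\ell(\cdot\mid\theta)$ from a finite set. Let $S_\ell$ be the marginal distribution of the signal, and let $\alpha_i(\ell,\sigma)=E[\alpha_i(\theta)\mid\ell,\sigma]$. The *effective value* of $i$ is $v_i\alpha_i(\ell,\sigma)$.

The profile $v$ is drawn, independently of $\theta$, from a finitely supported distribution $F$ with marginals $F_i$. Advertiser $i$ knows $v_i$ and $F$. Define

$$W(\ell,v)=E_{\sigma\sim S_\ell}\Big[\max_i v_i\alpha_i(\ell,\sigma)\Big],\qquad \mathrm{OPT}=E_v\Big[\max_\ell W(\ell,v)\Big].$$

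Thus $\mathrm{OPT}$ is the welfare of end-to-end VCG. We assume that it is positive. Let $W_{-i}(\ell,v)$ denote $W(\ell,v)$ with $v_i$ replaced by $0$.

A *question auction* consists of a finite message set for each advertiser, a randomized rule for selecting the question, and a payment rule. Unless we say otherwise, it may depend on the whole instance, including $F$. A modular mechanism runs as follows:

1. Nature draws $\theta$ and $v$, and advertiser $i$ learns $v_i$.
2. Advertisers simultaneously send messages to the question auction.
3. The question auction selects $\ell$ and charges its payments.
4. The signal $\sigma$ is drawn and revealed.
5. Advertisers submit fresh bids, and the slot is sold by a second price auction on effective bids.

We assume truthful bidding in step 5, where it is dominant after every history. Some such assumption is necessary, since overbidding gives even a stand-alone second price auction arbitrarily bad equilibria. The inefficient equilibria of [BPW25] satisfy it. Advertiser $i$'s utility from the ad auction after question $\ell$ is then

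$$R_i(\ell;v)=E_{\sigma\sim S_\ell}\Big[\big(v_i\alpha_i(\ell,\sigma)-\max_{j\ne i}v_j\alpha_j(\ell,\sigma)\big)^+\Big]=W(\ell,v)-W_{-i}(\ell,v).\tag{1}$$

An *equilibrium* is a mixed Bayes–Nash equilibrium of the resulting finite game. In an *$\eta$-equilibrium*, no advertiser can raise its ex ante expected utility by more than $\eta$. The Price of Anarchy is $\mathrm{OPT}$ divided by the expected welfare of the worst equilibrium. The *price of modularity* of a class of instances is

$$\sup_{\text{instances}}\ \inf_{\text{question auctions}}\ \text{Price of Anarchy}.$$

This definition imposes no participation or computational constraint. We state the participation guarantees of our mechanisms separately.

Our lower bounds rest on the following observation.

**Lemma 2.1.** *Suppose that, for every advertiser $i$ and type $t$, the quantity $E[R_i(\ell;v)\mid v_i=t]$ does not depend on $\ell$. Then every question auction has an equilibrium in which the question is independent of $v$ and has a distribution determined by the question auction alone. Its welfare is at most $\max_\ell E[W(\ell,v)]$.*

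*Proof.* Consider the finite game in which each advertiser only minimizes its expected first-stage payment, and fix a mixed Nash equilibrium of it. Let every type play this equilibrium. Whatever message $i$ sends, the question is independent of $v_{-i}$ given $v_i$. So $i$'s expected utility from the ad auction does not depend on its message, and no deviation is profitable. ∎

## 3 Independent Values: An Optimal Modular Mechanism

In this section $F=F_1\times\dots\times F_n$, and $V_i$ is the support of $F_i$. We scale values so that $W\le1$ on $\prod_iV_i$.

### 3.1 What a Question Auction Can Learn

Two types can be told apart if they have different preferences over questions. Once some types have been told apart, preferences conditional on that information may separate further types.

Formally, let $C_{-i}=\prod_{j\neq i}C_j$ be a product of nonempty sets $C_j\subseteq V_j$. For $t\in V_i$, take the vector with entries

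$$E[R_i(\ell;t,v_{-i})\mid v_{-i}\in C_{-i}],\qquad \ell=1,\dots,k,$$

and subtract the average entry from each entry. Call the result $r_i(t,C_{-i})\in[-1,1]^k$.

Define partitions of $V_i$ as follows. Let $\mathcal P_i^0=\{V_i\}$. Put $t$ and $t'$ in the same cell of $\mathcal P_i^{h+1}$ if and only if

$$r_i(t,C_{-i})=r_i(t',C_{-i})\quad\text{for every product } C_{-i}\text{ of cells } C_j\in\mathcal P_j^h .$$

Equality on finer cells implies equality on coarser cells, by averaging. By induction, each $\mathcal P^{h+1}_i$ therefore refines $\mathcal P_i^h$. So there is an $H\ge1$ with $\mathcal P_i^{H+1}=\mathcal P_i^H=:\mathcal P_i$ for all $i$.

Let $C=\prod_iC_i$ be a product of cells $C_i\in\mathcal P_i$. By (1), for all $t,t'\in C_i$,

$$E\big[W(\ell,t,v_{-i})-W(\ell,t',v_{-i})\mid C_{-i}\big]\ \text{ does not depend on }\ell.\tag{2}$$

A platform that learns only the product $C$ containing $v$ can obtain welfare

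$$W^*=E_C\Big[\max_\ell E[W(\ell,v)\mid C]\Big].$$

### 3.2 Results

**Theorem 3.1.** *For independent values and public conversion rates, the price of modularity is $e/(e-1)$. More precisely, let $\varepsilon\in(0,1)$.*

*(i) Every such instance has a question auction with a unique equilibrium, whose welfare is at least $(1-\varepsilon)(1-1/e)\,\mathrm{OPT}$. Payments are nonnegative, and every type has nonnegative expected utility in this equilibrium.*

*(ii) There is an instance with i.i.d. values in $\{0,1\}$ on which every question auction has an equilibrium with welfare at most $(1-1/e+\varepsilon)\,\mathrm{OPT}$.*

**Example 3.2 (Example 1.1, continued).** With shortlists, an active advertiser strictly prefers to be listed, while an inactive one is indifferent. All cells are singletons, so $W^*=\mathrm{OPT}$. With categories, $r_i(t,V_{-i})=0$ for both types. No cell is ever split, and $W^*$ is the welfare of a fixed question.

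The first lemma shows that $W^*$ is the best possible guarantee on each instance. It specializes the argument of Abreu and Matsushima, and we give a self-contained proof in Appendix A.

**Lemma 3.3.** *Every question auction has an equilibrium with welfare at most $W^*$. For every $\varepsilon\in(0,1)$, some question auction with nonnegative payments has a unique equilibrium, in which welfare is at least $(1-\varepsilon)W^*$ and every type has nonnegative expected utility.*

It remains to compare $W^*$ with $\mathrm{OPT}$. The optimal question depends on the whole profile, so we need a bound that holds for every question and every profile at once. To make use of (2), the bound may only compare types in the same cell. Write $t\vee t'=\max\{t,t'\}$.

**Lemma 3.4.** *Let $v$ and $v'$ be independent draws from a finitely supported product distribution. For every question $\ell$ and every fixed $y\in\mathbb R_+^n$,*

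$$\Big(1-\frac1e\Big)W(\ell,y)\le E[W(\ell,v)]+\sum_iD_i(\ell,y_i),$$

*where*

$$D_i(\ell,y_i)=E\big[W(\ell,v_i\vee y_i,v_{-i})-W(\ell,v_i\vee v_i',v_{-i})\big].$$

*Proof.* For every profile $u$,

$$W(\ell,u)=E_{\sigma\sim S_\ell}\int_0^\infty\mathbf 1\Big\{\max_iu_i\alpha_i(\ell,\sigma)>\tau\Big\}\,d\tau .$$

The inequality is linear in $W$, so it suffices to prove it for one of these indicators. Fix $\sigma$ and $\tau$, and set

$$q_i=\Pr[v_i\alpha_i(\ell,\sigma)>\tau],\qquad Y_i=\mathbf 1\{y_i\alpha_i(\ell,\sigma)>\tau\}.$$

Let $q=\sum_iq_i$ and $p=\prod_i(1-q_i)$, so that $p\le e^{-q}$.

The indicator has expectation $1-p$ at $v$. Its expectation is $1-p(1-Y_i)$ at $(v_i\vee y_i,v_{-i})$, and $1-p(1-q_i)$ at $(v_i\vee v_i',v_{-i})$. The right-hand side therefore equals

$$1-p+p\Big(\sum_iY_i-q\Big).$$

If every $Y_i$ is $0$, the left-hand side is $0$, and the right-hand side is at least $1-e^{-q}(1+q)\ge0$. Otherwise, the left-hand side is $1-1/e$, and the right-hand side is at least $1-pq\ge1-qe^{-q}\ge1-1/e$. ∎

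*Proof of Theorem 3.1.* (i) Fix a product $C$ of cells $C_i\in\mathcal P_i$. Conditioned on $C$, the distribution $F$ is still a product distribution, and we apply Lemma 3.4 to it.

Let $y\in C$. The maximum of two members of $C_i$ is one of them, so both $v_i\vee y_i$ and $v_i\vee v_i'$ lie in $C_i$. They are also independent of $v_{-i}$. By (2), $D_i(\ell,y_i)$ does not depend on $\ell$, and we write it as $D_i(y_i)$. Maximizing over $\ell$ in Lemma 3.4 gives

$$\Big(1-\frac1e\Big)\max_\ell W(\ell,y)\le\max_\ell E[W(\ell,v)\mid C]+\sum_iD_i(y_i).$$

Now draw $y$ from $F$ conditioned on $C$. Then $y_i$ has the same distribution as $v_i'$, so $E[D_i(y_i)]=0$. Averaging over $y$ and then over $C$ yields

$$(1-1/e)\,\mathrm{OPT}\le W^*.$$

Lemma 3.3 completes the proof.

(ii) We use the category instance. Let $n=m^2$, let $\theta$ be uniform on $[n]$, and let $\alpha_i(\theta)=\mathbf 1\{\theta=i\}$. Each $v_i$ is $1$ with probability $1/m$ and $0$ otherwise. Every partition of $[n]$ into $m$ blocks of size $m$ is a question, whose signal is the block containing $\theta$. Then $nW(\ell,v)$ is the number of blocks that contain an active advertiser.

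Let $X$ be the number of active advertisers. It has mean $m$ and variance at most $m$, so

$$n\,\mathrm{OPT}=E[\min\{X,m\}]=m-\tfrac12E|X-m|\ge m-\tfrac12\sqrt m .$$

Every fixed question has $nE[W(\ell,v)]=m\big(1-(1-1/m)^m\big)$.

For each $i$, any question can be mapped to any other by a permutation of $[n]$ that fixes $i$. Permutations preserve $F$, so Lemma 2.1 applies. The claim follows by taking $m$ large. ∎

## 4 A Simple Modular Mechanism: VCG with Audits

We now allow conversion rates to be private. In this section, a type $v_i$ is a function $\Theta\to\mathbb R_+$ that gives the advertiser's value in each state. Its effective value is $E[v_i(\theta)\mid\ell,\sigma]$, which it bids in the ad auction. The quantities $W$, $R_i$ and $\mathrm{OPT}$ are defined from effective values as before. Identity (1) and Lemma 2.1 are unchanged, and the model of Section 3 is a special case.

Types are independent. The platform knows a set $V_i$ of at most $N$ types that contains the support of $F_i$. We scale values so that $W\le1$ on $\prod_iV_i$. The platform need not know $F$. It holds one independent sample $s_i\sim F_i$ for each advertiser, which the advertisers do not see.

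### 4.1 The Mechanism

Fix $\varepsilon\in(0,1)$ and let $\delta=\varepsilon/(11nN^2)$. Advertiser $i$ audits advertiser $i+1$, with indices taken cyclically.

1. Advertiser $i$ reports a type $z_i\in V_i$. At the same time, it may *flag* one type $f_i\in V_{i+1}$.
2. The platform asks a question $\ell^*(z)\in\operatorname{argmax}_\ell W(\ell,z)$.
3. Advertiser $i$ pays its externality, $e_i(z)=\max_\ell W_{-i}(\ell,z)-W_{-i}(\ell^*(z),z)$.
4. Advertiser $i$ pays a fine of $4N$ if advertiser $i-1$ flagged $z_i$.
5. If $i$ flagged $f_i$, it pays $\delta+\mathbf 1\{s_{i+1}=f_i\}-\mathbf 1\{z_{i+1}=f_i\}$.

A flag is a bet that the rival makes a report more often than it would if it were truthful. The mechanism never runs a deficit, because a bet pays out only when a fine is collected.

### 4.2 Results

**Theorem 4.1.** *Suppose that types are independent, $|V_i|\le N$ for all $i$, and $W\le1$. Then VCG with audits has the following properties.*

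*(i) Reporting truthfully and flagging nothing is an equilibrium. It has the same allocation and expected payments as end-to-end VCG.*

*(ii) Every $\eta$-equilibrium with $\eta\le\varepsilon/(44nN^3)$ has welfare at least $\mathrm{OPT}/2-\varepsilon$.*

Audits do not force advertisers to be truthful. They only force each report to occur with about the right frequency. This is enough, because a deviation to truthful reporting then leaves the deviator's expected payment almost unchanged.

*Proof.* (i) Against truthful rivals, every flag loses $\delta$ in expectation. By (1), a report that leads to question $\ell$ gives $i$ utility

$$W(\ell,v)-\max_{\ell'}W_{-i}(\ell',v).$$

A truthful report maximizes this expression. The resulting allocation is efficient, and each advertiser receives its VCG utility.

(ii) Fix an $\eta$-equilibrium, and note that $\eta\le\delta/(4N)$. Let $\mathrm{SW}$ be its welfare, and let $G_i$ be the distribution of $z_i$.

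**Reports have nearly the right frequencies.** Fix $i$, and let $x(t)=G_i(t)-F_i(t)$. By flagging $t$, advertiser $i-1$ earns $x(t)-\delta$ in expectation. Its flag has no other effect on its utility.

Suppose that $\max_tx(t)\ge3\delta$, and call $t$ *suspicious* if $x(t)>\delta$. The best flag earns at least $2\delta$. Every choice other than flagging a suspicious type earns at most $0$. Such choices therefore have total probability at most $\eta/(2\delta)\le1/(8N)$.

Hence some suspicious type $t$ is flagged with probability at least $7/(8N)$, and reporting it carries an expected fine of at least $7/2$. Some type $t_0$ has $x(t_0)\le0$, and reporting it carries an expected fine of at most $1/2$. Since $R_i-e_i\in[-1,1]$, advertiser $i$ gains at least $1$ by reporting $t_0$ instead of $t$. It reports $t$ with probability greater than $\delta>\eta$, which is a contradiction.

So $G_i$ and $F_i$ are at total variation distance at most $3N\delta$.

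**Payments cancel.** For $t,t'\in V_i$, let

$$g_i(t,t')=E\big[R_i(\ell^*(t,z_{-i});t',v_{-i})\big].$$

This is the utility from the ad auction of a type $t'$ that reports $t$. Let $P_i(t)\in[0,4N+1]$ be the expected externality payment plus the expected fine for report $t$. By independence, $P_i(t)$ does not depend on the true type.

The function $t\mapsto g_i(t,t)-P_i(t)$ takes values in an interval of length $4N+2$. Comparing the equilibrium with a deviation to truthful reporting gives

$$\begin{aligned}E[g_i(z_i,v_i)-P_i(z_i)]&\ge E[g_i(v_i,v_i)-P_i(v_i)]-\eta\\&\ge E[g_i(z_i,z_i)-P_i(z_i)]-\eta-3N\delta(4N+2).\end{aligned}$$

Cancel $E[P_i(z_i)]$ and sum over $i$. Total utility in the ad auction is at most the welfare, so $\sum_iE[g_i(z_i,v_i)]\le\mathrm{SW}$. Since $z_i$ is independent of $(z_{-i},v_{-i})$, we obtain

$$\mathrm{SW}\ge E\Big[\sum_iR_i(\ell^*(z);z_i,v_{-i})\Big]-n\eta-3nN\delta(4N+2).\tag{3}$$

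**Welfare.** For every $\ell$, $z$ and $v$,

$$\sum_iR_i(\ell;z_i,v_{-i})\ge W(\ell,z)-W(\ell,v).\tag{4}$$

To see this, keep for each signal only the term of the advertiser with the highest effective value under $z$.

The reports are independent, so the distribution of $z$ is within total variation distance $3nN\delta$ of $F$. Thus $E[W(\ell^*(z),z)]\ge\mathrm{OPT}-3nN\delta$. Combining this with (3) and (4),

$$2\,\mathrm{SW}\ge\mathrm{OPT}-n\eta-3nN\delta(4N+3)\ge\mathrm{OPT}-22nN^2\delta=\mathrm{OPT}-2\varepsilon.\qquad∎$$

The truthful equilibrium is individually rational, but other equilibria need not be. Participation can be made voluntary if the platform accepts negative payments. It refunds to each advertiser the externality payment and fine that the report $s_i$ would have incurred. The refund does not depend on that advertiser's message, so incentives are unchanged. An advertiser that abstains is treated as reporting $s_i$, and pays nothing in the first stage. For everyone's expected utility, this is equivalent to reporting a random draw from $F_i$, so part (ii) still holds.

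With private conversion rates, no question auction does better, even with full knowledge of the prior.

**Theorem 4.2.** *For independent types with private conversion rates, the price of modularity is exactly $2$.*

*Proof.* The upper bound is Theorem 4.1. For the lower bound we use the following instance, without rescaling. The parameter $a\in(0,1]$ is fixed below.

- The state is uniform on $[n]\times[n]$.
- Advertiser $i$ has an independent uniform type $t_i\in[n]$. It has value $n^2$ in state $(i,t_i)$ and value $0$ in all other states.
- There is a question for each $y\in[n]^n$, with signals $0,1,\dots,n$. State $(i,y_i)$ produces signal $i+1$, taken cyclically in $[n]$. A state $(i,t)$ with $t\ne y_i$ produces signal $i$ with probability $a$, and signal $0$ otherwise.

Define an advertiser's *weight* on a signal as the probability of that signal times the advertiser's effective value. Call $i$ *matched* if $t_i=y_i$. A matched advertiser $i$ has weight $1$ on signal $i+1$. An unmatched advertiser $i$ has weight $a$ on signal $i$ and weight $1-a$ on signal $0$. All other weights are zero.

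A matched advertiser therefore has expected utility $1-a(1-1/n)$. An unmatched one has expected utility $a(1-1/n)+(1-a)n^{1-n}$. These are equal when

$$a=\frac{1-n^{1-n}}{2(1-1/n)-n^{1-n}},$$

which lies in $(0,1]$ and tends to $1/2$. With this choice, Lemma 2.1 applies.

The question $y=t$ has welfare $n$, so $\mathrm{OPT}\ge n$. Under a fixed question, each signal in $[n]$ contributes at most $a+1/n$ in expectation, and signal $0$ contributes at most $1$. So some equilibrium has welfare at most $(a+2/n)\,\mathrm{OPT}$. Let $n\to\infty$. ∎

Both positive results extend to several ad slots. The proof is in Appendix A.

**Proposition 4.3.** *Theorem 3.1(i) and Theorem 4.1 remain true if the second stage is a VCG position auction with truthful bids, in which slot $r$ multiplies effective values by a public weight $c_r$, where $c_1\ge\dots\ge c_n\ge0$.*

## 5 Correlated Values and Unknown Priors

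We return to public conversion rates. The positive results above use independence and some information about $F$. We show that neither can be dropped.

**Theorem 5.1.** *For correlated values, the price of modularity is $\Theta(\sqrt n)$. On every instance, some fixed question has expected welfare at least $\mathrm{OPT}/\sqrt n$. For $n=2m^2$, there is an instance on which every question auction has Price of Anarchy at least $\sqrt{n/8}$.*

*Proof.* **Lower bound.** There are $m^2$ equally likely states, divided into $m$ groups of size $m$. Each state has two advertisers, whose conversion rate is $1$ in that state and $0$ elsewhere. Question $g$ reveals the state if it lies in group $g$, and otherwise returns "other." In the profile $v^g$, the advertisers of group $g$ have value $1$ and all others have value $0$. Let $F$ be uniform on these $m$ profiles.

Every advertiser always ties with its twin, so $R_i=0$ on the support of $F$, and Lemma 2.1 applies. We have $W(g,v^g)=1/m$, and $W(g',v^g)=1/m^2$ for $g'\ne g$. Hence $\mathrm{OPT}=1/m$, while each fixed question has expected welfare at most $2/m^2$. The ratio is at least $m/2=\sqrt{n/8}$. Other values of $n$ are handled by adding advertisers with value $0$.

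**Upper bound.** Let $U=\max_\ell E[W(\ell,v)]$. Define

$$a_i(v)=v_iE[\alpha_i(\theta)],\qquad A(v)=\max_ia_i(v).$$

After any question, the platform could give the slot to one advertiser regardless of the signal. So $U\ge E[A]$.

For each $v$, fix an optimal question and an optimal winner for each signal. Let $y_i(v)\in[0,1]$ be the fraction of $E[\alpha_i(\theta)]$ that this plan delivers to $i$. Then $\mathrm{OPT}=\sum_iE[a_iy_i]$.

Using the plan of a fixed profile $v'$ at every profile shows that $U\ge\sum_iE[a_i]\,y_i(v')$. Multiply by $A(v')$ and average over $v'\sim F$:

$$\sum_iE[a_i]\,E[Ay_i]\le U\,E[A]\le U^2.$$

Finally, $E[a_iy_i]$ is at most both $E[a_i]$ and $E[Ay_i]$. By Cauchy–Schwarz,

$$\mathrm{OPT}\le\sum_i\sqrt{E[a_i]\,E[Ay_i]}\le\sqrt n\,U.\qquad∎$$

The same instance shows that the samples in Theorem 4.1 cannot be omitted. It also extends the negative results of [BPW25] to every finite question auction that has no information about values.

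**Proposition 5.2.** *Let $n=2m^2$. There are $\mathcal D$, $Q$ and $\alpha$ for which every question auction chosen without access to $F$ has Price of Anarchy at least $\sqrt{n/8}$ on some deterministic value profile.*

*Proof.* Take $\mathcal D$, $Q$ and $\alpha$ from the previous proof. For each point mass $v^g$, Lemma 2.1 gives an equilibrium, and the distribution of the question is the same for all $g$. Choose a $g$ that is asked with probability at most $1/m$. At $v^g$, the equilibrium welfare is at most $2/m^2$ and the optimum is $1/m$. ∎

Twins defeat a second price auction because it leaves them no profit. One might hope to repair this with lotteries, rebates or a different payment rule. Call an ad auction *anonymous* if its outcome depends only on the bids and the current conversion rates, and it commutes with relabeling the advertisers. It may be randomized and may pay subsidies. The next theorem, proved in Appendix A, limits all such repairs.

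**Theorem 5.3 (Robustness to the ad auction).** *Replace the second price auction by any anonymous ad auction that either is dominant-strategy truthful and receives truthful bids, or has a finite bid set and receives strategic bids.*

*(i) On the i.i.d. instances of Theorem 3.1(ii), every question auction still has Price of Anarchy at least $e/(e-1)-o(1)$.*

*(ii) For $n$ a power of $4$, there is an instance with correlated values on which every question auction has Price of Anarchy $\Omega(n^{0.228})$.*

## 6 Conclusion

For a platform that keeps its second price ad auction, the cost of selling questions separately depends on the information structure. With finitely many types and a known prior, the cost is a factor $e/(e-1)$ for independent values, a factor $2$ for independent types with private conversion rates, and $\Theta(\sqrt n)$ for correlated values. In the worst case, then, the welfare argument for an end-to-end mechanism is strongest when values are correlated or when the platform has no data on them.

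Several problems remain open. We do not know whether $e/(e-1)$ can be approached by a mechanism of polynomial size whose guarantee survives inverse-polynomial errors in best responses. Theorem 4.1 gives this robustness with the factor $2$. For correlated values and the best anonymous ad auction, the exponent lies between $0.228$ and $1/2$. Finally, we have not addressed revenue.

## A Missing proofs

### Proof of Lemma 3.3

**No question auction guarantees more than $W^*$.** Fix a question auction. Consider the finite Bayesian game in which $i$'s type is its cell $C_i\in\mathcal P_i$ and its payoff from question $\ell$ is $E[R_i(\ell;v)\mid C]$. Take an equilibrium of this game, and let every $t\in C_i$ play the strategy of $C_i$.

The rivals' messages are then independent of $v_{-i}$ given $C_{-i}$. By (1) and (2), the expected payoffs of $t$ and of $C_i$ differ by a term that does not depend on the messages. So this profile is an equilibrium of the original game. The question is independent of $v$ given $C$, so the welfare is at most $W^*$.

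For the positive direction we use two building blocks.

**Tests.** Let $1\le h\le H+1$. A *level-$h$ test of $i$* takes a reported cell of $\mathcal P_i^h$ and a product $C_{-i}$ of cells of the partitions $\mathcal P_j^{h-1}$. Let $\hat r=r_i(\hat t,C_{-i})$, where $\hat t$ is any member of the reported cell. The choice of $\hat t$ does not matter. The test asks question $\ell$ with probability $(1+\hat r_\ell)/k$. It charges $\|\hat r\|_2^2/(2k)$ to $i$ and nothing to the others.

Suppose that $C_{-i}$ is always the product containing $v_{-i}$. Completing the square shows that the expected utility of type $t$ is a term independent of its report, minus

$$\frac1{2k}E\big\|r_i(\hat t,C_{-i})-r_i(t,C_{-i})\big\|_2^2 .$$

This loss is zero for the true cell and positive for every other cell. By finiteness, there is a $\gamma>0$ such that a false cell loses at least $\gamma$, for all $i$, $t$ and $h$. The true cell gives nonnegative utility, since it does at least as well as $\hat r=0$ would.

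**The pivot rule.** Given a reported product $C$ of cells $C_i\in\mathcal P_i$, ask a question $\ell(C)$ that maximizes $E[W(\ell,v)\mid C]$. Charge advertiser $i$

$$\max_\ell E[W_{-i}(\ell,v)\mid C_{-i}]-E[W_{-i}(\ell(C),v)\mid C_{-i}].$$

Suppose that the rivals report their true cells. By (1), a type $t$ whose report leads to question $\ell$ receives

$$E[W(\ell,t,v_{-i})\mid C_{-i}]-\max_{\ell'}E[W_{-i}(\ell',v)\mid C_{-i}].$$

If $t\in C_i$, then by (2) the first term differs from $E[W(\ell,v)\mid C]$ by a constant independent of $\ell$. So reporting the true cell maximizes this expression over all $\ell$, and the maximum is nonnegative.

In both building blocks, every advertiser's utility lies in $[-1,1]$, for all reports and values.

**The question auction.** Choose $\beta>0$ and an integer $K$ with

$$\beta<\min\Big\{\frac{\gamma}{2n+1},\frac{\varepsilon}{2n}\Big\},\qquad K\ge\frac4{\beta^{H+1}}.$$

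Advertiser $i$ reports a cell $A_i^h\in\mathcal P_i^h$ for each $h=1,\dots,H$, and cells $B_i^1,\dots,B_i^K\in\mathcal P_i$. Set $A_i^0=V_i$. The platform runs exactly one of the following branches:

- For each $i$ and $h\le H$, with probability $\beta^h$, it runs the level-$h$ test of $i$ on $A_i^h$ and $A_{-i}^{h-1}$.
- For each $i$ and $s\le K$, with probability $\beta^{H+1}/K$, it runs the level-$(H+1)$ test of $i$ on $B_i^s$ and $A_{-i}^H$.
- With the remaining probability, it draws $s$ uniformly from $[K]$ and runs the pivot rule on $B^s$.

There is also a fine. Let $s$ be the first index, if any, at which some advertiser has $B_i^s\ne A_i^H$. Every advertiser with a mismatch at that index pays $\beta^{H+1}$.

The tests have total probability at most $2n\beta<\varepsilon$, and all payments are nonnegative. We show that in any equilibrium all reports are true with probability one.

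**The reports $A^h$ are true.** We use induction on $h$. Suppose that all reports $A^{h-1}$ are true, which holds for $h=1$. Take a message with a false $A_i^h$, and correct that entry only.

Advertiser $i$ gains at least $\gamma\beta^h$ in its own test. The entry is also used in rivals' tests of total probability at most $n\beta^{h+1}$, where $i$ loses at most $2n\beta^{h+1}$ in expectation. If $h=H$, its fine may also rise, by at most $\beta^{h+1}$. Since $\gamma>(2n+1)\beta$, the correction is strictly profitable. So no such message is used in equilibrium.

**The reports $B^s$ are true.** We use induction on $s$. Suppose that $B^1,\dots,B^{s-1}$ are true for everyone. Take a message with a false $B_i^s$, and correct that entry only. Let $\pi$ be the probability that some rival's $B_j^s$ is false. The correction has three effects.

- In its own test, $i$ gains at least $\gamma\beta^{H+1}/K$.
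- Before the correction, $i$ pays the fine for certain. Afterwards, it avoids the fine whenever some rival's $B_j^s$ is false. It saves at least $\pi\beta^{H+1}$.
- In the pivot rule on $B^s$, the expected gain would be nonnegative if the rivals' reports were replaced by their true cells. This replacement changes the gain by at most $4$, on an event of probability $\pi$. The branch has probability at most $1/K$, so $i$ loses at most $4\pi/K\le\pi\beta^{H+1}$.

The net gain is strictly positive, which completes the induction.

The game is finite, so it has an equilibrium, and we have shown that this equilibrium is the truthful one. In it, nobody is fined and every type has nonnegative expected utility. The pivot rule runs with probability at least $1-\varepsilon$ and yields welfare $W^*$. ∎

### Proof of Proposition 4.3

Now $W(\ell,v)$ is the expected welfare of the efficient assignment of slots. VCG utilities still satisfy $R_i=W-W_{-i}$ and $\sum_iR_i\le W$. The only other places where we used a single slot are Lemma 3.4 and inequality (4).

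Let $X$ be the set of advertisers whose effective value exceeds $\tau$, and put $c_{n+1}=0$. Then

$$W(\ell,v)=E_{\sigma\sim S_\ell}\sum_r(c_r-c_{r+1})\int_0^\infty\min\{r,|X|\}\,d\tau .$$

So it suffices to prove both inequalities for $f(X)=\min\{r,|X|\}$.

For (4), let $Z$ be the corresponding set under $z$. Monotonicity and submodularity give

$$\sum_{i\in Z}\big(f(X+i)-f(X-i)\big)\ge f(X\cup Z)-f(X)\ge f(Z)-f(X).$$

For Lemma 3.4, let $X$ contain each $i$ independently with probability $q_i$, and let $d_i=E[f(X+i)-f(X)]$. We must show that, for every set $Y$,

$$E[f(X)]+\sum_i\big(\mathbf 1\{i\in Y\}-q_i\big)d_i\ge(1-1/e)f(Y).$$

By continuity, we may assume that every $q_i<1$. Following [DRY11], write $q_i=1-e^{-x_i}$ and $G(x)=E[f(X)]$. Then $\partial_iG=d_i$, and

$$\partial_i\partial_jG=E[f(X+i+j)-f(X+i)-f(X+j)+f(X)].$$

The matrix inside this expectation is supported on the indices outside $X$. On those indices, it is minus the identity if $|X|\le r-2$, minus the all-ones matrix if $|X|=r-1$, and zero otherwise. So $G$ is concave on $\mathbb R_+^n$.

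Since $x_i\ge q_i$ and $d_i\ge0$, the left-hand side is at least

$$G(x)+\langle\nabla G(x),\mathbf 1_Y-x\rangle\ge G(\mathbf 1_Y)\ge(1-1/e)f(Y).$$

For the last step, fix $f(Y)$ members of $Y$. At the point $\mathbf 1_Y$, each of them is present with probability $1-1/e$. ∎

### Proof of Theorem 5.3

Call an instance *homogeneous* if it has the following properties:

- The state is uniform on $[n]$, and $\alpha_i(\theta)=\mathbf 1\{\theta=i\}$.
- Each question is a partition of $[n]$, and reveals the block containing $\theta$.
- Some group $\Gamma$ of permutations of $[n]$ preserves $F$ and the set of questions, and acts transitively on the pairs $(i,\ell)$.

We first show that, on such an instance, some equilibrium has welfare at most $\max_\ell E[W(\ell,v)]$.

**Second-stage strategies.** If the ad auction is truthful, use truthful bids. Otherwise, consider the finite game whose players are the tuples $(i,t,\ell,\sigma)$. Such a player chooses the bid of advertiser $i$ when it has value $t$ and question $\ell$ returns $\sigma$. Its payoff is that advertiser's expected utility in the ad auction, with $v$ drawn from $F$ conditioned on $v_i=t$.

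By anonymity, $\Gamma$ acts on this game by automorphisms. Every finite game has a mixed equilibrium that is invariant under all its automorphisms [Nas51, Theorem 2]. Use such an equilibrium.

In either case, let $\rho_i(t,\ell)$ be the expected second-stage utility of type $t$ after question $\ell$. By invariance and transitivity, it does not depend on $\ell$.

**First-stage strategies.** Let all types play the payment-minimizing equilibrium from the proof of Lemma 2.1. After any deviation by $i$ in the first stage, the question remains independent of $v_{-i}$ given $v_i$. So the best second-stage utility available to $i$ is still $\rho_i(v_i,\ell)$, which does not depend on $\ell$. Its expected first-stage payment cannot decrease. The combined profile is therefore an equilibrium.

The question is independent of $v$, and no ad auction produces welfare above $W(\ell,v)$. This proves the claim.

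**Part (i).** The category instance is homogeneous, with $\Gamma$ the full symmetric group. The calculation in the proof of Theorem 3.1(ii) gives the bound.

**Part (ii).** Let $n=2^d$ with $d$ even, and identify both advertisers and states with $\{0,1\}^d$. One can think of products with $d$ binary features. For each $L\subseteq[d]$ of size $d/2$, there is a question that reveals the coordinates in $L$.

To draw the values, choose a uniformly random set $J\subseteq[d]$ of size $d/2$, and a uniformly random subcube whose free coordinates are $J$. The advertisers in this subcube have value $1$, and all others have value $0$. The instance is homogeneous, with $\Gamma$ the group generated by coordinate permutations and translations.

Here $W(L,v)=2^{|L\cap J|}/n$. The choice $L=J$ shows that $\mathrm{OPT}=2^{d/2}/n$. For a fixed $L$,

$$\frac{E[W(L,v)]}{\mathrm{OPT}}=E\big[2^{-|L\triangle J|/2}\big]\le(d+1)\left(\frac{1+2^{-1/2}}2\right)^d .$$

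For the inequality, we replace $J$ by a uniformly random subset of $[d]$, which has size $d/2$ with probability at least $1/(d+1)$. Since

$$\log_2\frac{2}{1+2^{-1/2}}>0.2284,$$

the ratio is $O(n^{-0.228})$. ∎
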